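# Optimal Truncation Sets for Gradient Estimation in Markov Reward Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimates of the gradient of the average reward of a finite Markov reward process. Marbach and Tsitsiklis reduce their variance either by discounting or by truncating the sample path at a set of states. We ask how small the bias of the best truncation set is. If the chain has mixing time $\tau$ and the path segments have mean length at most $m$, the worst-case bias of discounting is of order $\sqrt\tau\,(\tau/m)$. We show that every process has a truncation set with bias $O(\sqrt\tau\,(\tau/m)^2)$, whatever the number of states and parameters. With one set for each partial derivative, the same bound can be met for all reward functions at once. If these sets may depend on the rewards and are randomized at one state, the exponent becomes three. All of these orders are optimal. We also characterize the sets that are unbiased for every reward function, and give an admission control example.

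**Keywords:** Markov reward processes, gradient estimation, truncation, bias and variance.

## 1 Introduction

We study simulation-based estimates of the gradient of the average reward $\lambda(\theta)$ of a finite Markov reward process with parameter $\theta\in\Re^K$. The regenerative estimate [Gly87, MT01] credits each transition with the rewards collected before the next visit to a fixed state. In a large system this wait is long, and the variance is large.

Marbach and Tsitsiklis [MT03] proposed two remedies. One discounts future rewards. The other stops collecting them on entering a *set* of states. Both introduce a bias, and the bound in [MT03] for the second is small when the differential reward is nearly constant on the set. That analysis does not say whether a set that is quickly reached and nearly unbiased must exist, or which remedy is better. This paper asks: *for a given mean length of the path segments, how small is the bias of the best truncation set?*

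We call this mean length the *memory*. Let $\tau$ be the mixing time, let the memory be at most $m\ge10\tau$, and put $\epsilon=\tau/m$. We determine the smallest achievable bias in the worst case over all processes, up to absolute constants.

| Method | Bias |
|---|---|
| Constant discount factor | $\sqrt\tau\,\epsilon$ |
| One set for the whole gradient ($K$ arbitrary) | $\sqrt\tau\,\epsilon^2$ |
| One set per coordinate, serving all reward functions | $\sqrt\tau\,\epsilon^2$ |
| One set per coordinate, for given rewards, randomized at one state | $\sqrt\tau\,\epsilon^3$ |

The lower bounds in the last three rows hold even for state-dependent discount factors. The randomization in the last row is unnecessary when all steady-state probabilities are small.

The proofs have three ingredients. First, the bias is bilinear in the differential reward and a second function of the state, which does not involve the rewards. Second, any set can be thinned so that it is still reached quickly, while successive visits to it are rarely at different states. Third, a geometric argument shows that either both functions are nearly constant on some set of adequate probability, or there are sets whose biases have opposite signs.

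A few comments on earlier work are in order. Segments between visits to a set were used for gradient estimation in [ZH91]. The bias of discounting is known to be of first order in $1/m$ [BB01, Kak01, MT03], and the first row of the table is included for comparison. For truncation, the closest result we know is Proposition 4 of [MT03]. Our second function is a one-step average of the gradient of the logarithm of the steady-state distribution. That gradient is estimated in [MU+10] and is exploited for product-form models in [CJ+23]. Biases that are products of two errors are familiar from doubly robust estimation [KU20], and sparse sets with short hitting times are obtained by other means in [AG18].

Our sets are built from the model, so the results describe what truncation can achieve and are not a learning procedure. The lower bounds concern the estimates of Section 3. They do not apply to other constructions, such as those in [WR26], or a window of fixed length $m$, whose bias decays exponentially in $m/\tau$.

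Sections 2 and 3 describe the model and the estimates. Section 4 derives the bias formula and identifies the unbiased sets. Sections 5 and 6 give the upper and lower bounds. Section 7 treats a set that stays fixed while $\theta$ changes. The cubic bound is proved in Appendix A.

## 2 Formulation

Let $\{i_k\}$ be a Markov chain on $S=\{1,\dots,N\}$ with transition matrix $P(\theta)$ and rewards $g_i(\theta)$. Until Section 7 we work at one value of $\theta$ and omit it from the notation.

**Assumption 1 (Mixing)** *The chain is irreducible. For some integer $\tau\ge1$, any two rows of $P^\tau$ are at total variation distance at most $1/2$.*

Let the row vector $\pi$ be the steady-state distribution, so that $\lambda=\pi g$.

**Assumption 2 (Regularity)** *The functions $P_{ij}$ and $g_i$ are continuously differentiable, $0\le g_i\le1$, and $\nabla P_{ij}=P_{ij}L_{ij}$, where $\sum_{i,j}\pi_iP_{ij}\|L_{ij}\|^2\le1$.*

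The last inequality only fixes the unit of $\theta$. If the sum equals $J$, our bias bounds are multiplied by $\sqrt J$. Since $J$ is additive over coordinates, a bound proved for $K=1$ also holds in Euclidean norm for any $K$, provided each coordinate uses its own set.

Write $\operatorname{osc}_A f=\max_Af-\min_Af$, omitting $A$ when $A=S$. Define

$$v=\sum_{n\ge0}P^n(g-\lambda),\qquad \psi_j=\frac{\nabla\pi_j}{\pi_j},\qquad w_j=\frac1{\pi_j}\sum_i\nabla\pi_i\,P_{ij}.$$

Thus $v$ is the differential reward, and in steady state $w_j=E[\psi_{i_0}\mid i_1=j]$. For a nonempty set $A$, let $T_A=\min\{k\ge1: i_k\in A\}$ and $m(A)=E_\pi[T_A]$. We will use Kac's formula, $\sum_{i\in A}\pi_iE_i[T_A]=1$.

**Lemma 1** *Let Assumption 1 (Mixing) and Assumption 2 (Regularity) hold.*

*(a) We have $\operatorname{osc}v\le2\tau$. For any function $f$, any initial distribution, and any stopping time $T$ of finite mean,*
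$$\Big|E\sum_{k<T}f(i_k)-(\pi f)E[T]\Big|\le2\tau\operatorname{osc}f.$$

*(b) We have $m(A)\le3\tau/\pi(A)$ and $\max_iE_i[T_A]\le2(m(A)+\tau)$.*

*(c) We have $\sum_i\pi_i\|w_i\|^2\le16\tau$.*

**Proof:** (a) Since $\operatorname{osc}P^nf\le2^{-\lfloor n/\tau\rfloor}\operatorname{osc}f$, the function $h=\sum_nP^n(f-\pi f)$ has $\operatorname{osc}h\le2\tau\operatorname{osc}f$. It satisfies $h-Ph=f-\pi f$. By optional stopping, the difference in question equals $E[h(i_0)-h(i_T)]$.

(b) Apply (a) to $f=P\mathbf 1_A$ and $T=T_A$. The expected sum is one, so $\pi(A)m(A)\le1+2\tau$. If $H=\max_iE_i[T_A]$, conditioning on $i_\tau$ gives $H\le\tau+m(A)+H/2$.

(c) Let $n=4\tau$ and $Z_n=\sum_{k<n}L_{i_ki_{k+1}}$. Differentiating $\pi=\pi P^n$ gives $\psi_{i_n}=E[\psi_{i_0}+Z_n\mid i_n]$ in steady state. The terms of $Z_n$ are martingale differences, so $E\|Z_n\|^2\le4\tau$.

The operator $P^n-\mathbf 1\pi$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\pi)$. By the Schur test, it and its adjoint have norm at most $1/2$ on $L^2(\pi)$. As $\pi\psi=0$, we obtain $\|\psi\|_2\le\|\psi\|_2/2+2\sqrt\tau$. Finally, $\|w\|_2\le\|\psi\|_2$. □

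Both assumptions remain in force throughout.

## 3 Background

### 3.1 The Estimates

The estimates of [MT03] start from the formula
$$\nabla\lambda=\pi\nabla g+\pi(\nabla P)v$$
and replace $v$ by a partial sum of rewards. We describe them in a common form.

A *rule* is a nonzero vector $\kappa\in[0,1]^S$. Given the sample path, mark each time $k\ge1$ independently with probability $\kappa_{i_k}$, and let $T$ be the first marked time. The estimate of $v_{i_0}$ is
$$\tilde v=\sum_{k=0}^{T-1}(g_{i_k}-\lambda).$$
The *memory* of the rule is $m(\kappa)=E_\pi[T]$.

The rule $\kappa=\mathbf 1_A$, which we identify with $A$, is the truncation in Eq. (5) of [MT03]. The rule $\kappa\equiv1-\alpha$, averaged over the marks, is the discounting of their Section 5.5. For any rule, averaging over the marks gives the on-line update direction
$$\nabla g_{i_k}+(g_{i_k}-\lambda)z_k,\qquad z_{k+1}=(1-\kappa_{i_{k+1}})z_k+L_{i_ki_{k+1}}.$$

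Let $Q_{ij}=P(i_T=j\mid i_0=i)$. Optional stopping gives $E_i[\tilde v]=v_i-(Qv)_i$. The steady-state mean of the update direction is therefore $\nabla\lambda+\sigma_\kappa$, where the *bias* is
$$\sigma_\kappa=-\pi(\nabla P)Qv.\tag{1}$$
As in [MT03], the error from estimating $\lambda$ is kept separate from the bias.

The algorithms of [MT03] also set $\tilde v=0$ at one reference state $i^*\in A$. This changes the bias by
$$-(\pi\nabla P)_{i^*}(v-Qv)_{i^*},\tag{2}$$
which vanishes if the transitions into $i^*$ do not depend on $\theta$. We work with Eq. (1), and return to (2) where we refer to those algorithms.

### 3.2 Memory and Variance

The next result explains why we compare rules at equal memory. Let $\varsigma^2=\pi(Pv^2-(Pv)^2)$, with squares taken componentwise. This number does not depend on the rule.

**Proposition 1** *If $i_0$ has distribution $\pi$, then for every rule*
$$\Big|\sqrt{\operatorname{Var}\tilde v}-\varsigma\sqrt{m(\kappa)}\Big|\le5\tau.$$

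**Proof:** Shift $v$ so that $|v_i|\le\tau$. We have $\tilde v=v_{i_0}-v_{i_T}+M_T$, where $M$ is the martingale with increments $v_{i_{k+1}}-(Pv)_{i_k}$. Their conditional variance is $(Pv^2-v^2)+f$, where $f=v^2-(Pv)^2$ satisfies $|f|\le2\tau$ and $\pi f=\varsigma^2$.

The first term contributes $E[v_{i_T}^2-v_{i_0}^2]$ to $E[M_T^2]$, and Lemma 1(a) applies to the second. Hence $|E[M_T^2]-\varsigma^2m(\kappa)|\le9\tau^2$. The result follows from $E[M_T]=0$ and $|v_{i_0}-v_{i_T}|\le2\tau$. □

## 4 Truncating Without Bias

### 4.1 A Formula for the Bias

Let $q_{ij}=\pi_i\kappa_iQ_{ij}$. This is the steady-state rate at which a mark at $i$ is followed by a mark at $j$.

**Proposition 2** *Both marginals of $q$ are equal to $(\pi_i\kappa_i)$, and for every $c\in\Re^K$,*
$$\sigma_\kappa=-\sum_{i,j}q_{ij}(w_i-c)(v_i-v_j).\tag{3}$$

**Proof:** Let $D=\operatorname{diag}(\kappa)$. Conditioning on the first step gives $Q=PD+P(I-D)Q$, that is,
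$$(I-P)Q=PD(I-Q).$$
Multiplying by $\pi$ gives $\pi D=\pi DQ$, which is the claim about the marginals. Since $\pi\nabla P=\nabla\pi(I-P)$, we also get
$$\pi(\nabla P)Q=(\nabla\pi)PD(I-Q).\tag{4}$$
The entries of $(\nabla\pi)PD$ are $\pi_i\kappa_iw_i$, which proves (3) for $c=0$. The coefficient of $c$ vanishes because the marginals agree. □

For the constant rule $\kappa\equiv1/m$, Eq. (3) and Lemma 1 give
$$\|\sigma_\kappa\|\le\frac1m\cdot4\sqrt\tau\cdot2\tau=8\sqrt\tau\,\epsilon,$$
which is the upper bound in the first row of the table.

### 4.2 Sets with Zero Bias

By Eq. (3), a set is unbiased if $v$ is constant on it. It is also unbiased if $w$ is constant on it, and this condition has a converse.

**Proposition 3** *A rule has zero bias for every reward vector if and only if $w$ is constant on $\{i:\kappa_i>0\}$. In particular, the maximal sets with this property are the level sets of $w$, and they partition $S$.*

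**Proof:** Sufficiency follows from (3). For necessity, let $y\in\Re^N$. For small $t>0$, the rewards $g=\frac12+t(I-P)y$ lie in $[0,1]$, and their differential reward is $ty$ plus a constant. Hence the right-hand side of (4) is zero, so each coordinate of $(\pi_i\kappa_iw_i)$ is a left invariant vector of $Q$.

On the support of $\kappa$, the matrix $Q$ is stochastic and irreducible. Each such vector is therefore a multiple of $(\pi_i\kappa_i)$. □

In particular, suppose that the ratios $\pi_i(\theta)/\pi_j(\theta)$ do not depend on $\theta$ for states $i,j$ from which $A$ can be reached in one step. Then $\psi$ is constant on those states, $w$ is constant on $A$, and $A$ is unbiased at every $\theta$.

**Example 1** Consider the uniformized link of Section 8 of [MT03], with $B$ circuits and calls of several types that use one circuit each. Suppose that a call arriving at occupancy $k<B$ is accepted with probability $a_k(\theta)>0$, whatever its type, and that $a_k=1$ for $k\le B_0$. Arrival rates, mean holding times and rewards may all depend on the type.

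Let $r_c$ be the offered load of type $c$. By detailed balance [Kel79], a configuration $x$ with occupancy $|x|$ has probability proportional to
$$\prod_c\frac{r_c^{x_c}}{x_c!}\prod_{k<|x|}a_k(\theta).$$
The second product equals one for $|x|\le B_0+1$. Including the next event in the state, as [MT03] does, adds a factor that does not depend on $\theta$.

It follows that the set $\{|x|\le B_0\}$ used in [MT03] is exactly unbiased for this family of policies, although $v$ need not be constant on it. The term (2) vanishes at an empty link. Thus, under the assumptions of that paper, its Proposition 5 gives $\liminf\|\nabla\lambda\|=0$ along the iterates, with probability 1.

Let the arrival rates be proportional to $B$, with fixed mean holding times and $B-B_0$ bounded. The memory then stays bounded as $B$ grows, since a run of $B-B_0$ departures has probability bounded below. By contrast, the mean recurrence time of the empty link grows exponentially. The type-dependent thresholds in the experiments of [MT03] are not covered by this example.

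## 5 Thinning a Set to Reduce the Bias

In general the level sets of $v$ and $w$ are single states, and some bias must be accepted. Terms with $i=j$ do not contribute to (3). We therefore define the *switching rate* of a set $A$ by
$$s(A)=\sum_{i\in A}\pi_i(1-Q_{ii}),$$
and obtain
$$\|\sigma_A\|\le s(A)\cdot\max_{i\in A}\|w_i-c\|\cdot\operatorname{osc}_Av.\tag{5}$$

### 5.1 Deleting States

A set may be hard to reach and still have a high switching rate, because its visits come in clusters. The next lemma removes the clusters. It uses only irreducibility.

**Lemma 2** *For every nonempty $B\subset S$ and every $M>0$, there is a nonempty $A\subset B$ with*
$$m(A)\le m(B)+2M,\qquad s(A)\le1/M.$$

**Proof:** Start with $A=B$, and delete one state at a time while $s=s(A)>1/M$. At such a stage $A$ has at least two states. For $i\in A$, let
$$s_i=\pi_i(1-Q_{ii})>0,\qquad a_i=P_\pi(i_{T_A}=i),\qquad b_i=\pi_iE_i[T_A].$$
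Both $(a_i)$ and $(b_i)$ sum to one. Hence $\sum_i\sqrt{a_ib_i}\le1=\sum_is_i/s$, and some $i$ satisfies $\sqrt{a_ib_i}\le s_i/s$. Delete it, and call the new set $A'$ and its switching rate $s'$.

Deleting $i$ cannot decrease $Q_{jj}$ for $j\ne i$, so $s'\le s-s_i$. Also $E_i[T_{A'}]=E_i[T_A]+Q_{ii}E_i[T_{A'}]$, which gives $E_i[T_{A'}]=b_i/s_i$. Therefore
$$m(A')-m(A)=a_iE_i[T_{A'}]=\frac{a_ib_i}{s_i}\le\frac{s_i}{s^2}\le\frac{s-s'}{s^2}.$$

For every deletion but the last, this is at most $1/s'-1/s$, and these terms sum to less than $M$. The last deletion adds at most $1/s<M$. The procedure stops, because a single state has switching rate zero. □

### 5.2 A Quadratic Bound on the Bias

Let $G=\{i:\|w_i\|\le6\sqrt\tau\}$. Lemma 1(c) gives $\pi(G)>1/2$.

**Proposition 4** *Let $n\ge1$ be an integer.*

*(a) There is a set $A$ with $m(A)\le8\tau n$ and $\|\sigma_A\|\le12\sqrt\tau/n^2$.*

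*(b) If $K=1$, one set satisfies these bounds for all reward vectors in $[0,1]^S$.*

**Proof:** (a) Divide an interval of length $2\tau$ containing the range of $v$ into $n$ equal parts. One of them yields a set $B\subset G$ with $\pi(B)\ge1/(2n)$ and $\operatorname{osc}_Bv\le2\tau/n$. Lemma 1(b) gives $m(B)\le6\tau n$. Apply Lemma 2 with $M=\tau n$. By (5) with $c=0$,
$$\|\sigma_A\|\le\frac1{\tau n}\cdot6\sqrt\tau\cdot\frac{2\tau}n.$$

(b) Divide $[-6\sqrt\tau,6\sqrt\tau]$ into $n$ equal parts instead, and choose $B$ according to the value of $w$. Apply (5) with $c$ the midpoint of the chosen part, using $|w_i-c|\le6\sqrt\tau/n$ and $\operatorname{osc}v\le2\tau$. Neither $B$ nor the deletions depend on the rewards. □

For the set in (a) and any $i^*\in A$, the term (2) has norm at most
$$\max_{i,j}\|L_{ij}\|\,s(A)\operatorname{osc}_Av\le2\max_{i,j}\|L_{ij}\|/n^2.$$
The quadratic rate thus also holds under the convention of [MT03].

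### 5.3 A Cubic Bound on the Bias

Proposition 4 gains one factor $1/n$ from the switching rate and another from either $v$ or $w$. In general no set of probability of order $1/n$ gains from both. When there is no such set, however, the bias can be made to change sign.

**Proposition 5** *There is an absolute constant $C$ with the following property. If $K=1$ and $n\ge2$ is an integer, there is a rule $\kappa$, with $\kappa_i\in\{0,1\}$ at all but at most one state, such that*
$$m(\kappa)\le5\tau n,\qquad|\sigma_\kappa|\le C\sqrt\tau/n^3.$$
*If $\max_i\pi_i\le\tau^{-2}n^{-6}$, the rule can be taken to be a set.*

The proof is given in Appendix A. The constant it produces is large, and we have not tried to reduce it.

## 6 Lower Bounds on the Bias

**Proposition 6** *Let $\tau\ge1$ be an integer, let $m\ge\tau$, and put $\epsilon=\tau/m$. For each statement below there is a process satisfying Assumptions 1 and 2 for which it holds. All rules are required to have memory at most $m$.*

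*(a) $K=1$, and every constant rule has $|\sigma_\kappa|\ge\sqrt\tau\,\epsilon/64$.*

*(b) $K=\lceil4/\epsilon\rceil$, and every rule has $\|\sigma_\kappa\|\ge\sqrt\tau\,\epsilon^2/200$.*

*(c) $K=1$, and every rule has $|\sigma_\kappa|\ge\sqrt\tau\,\epsilon^2/128$ for some reward vector.*

*(d) $K=1$, and every rule has $|\sigma_\kappa|\ge\sqrt\tau\,\epsilon^3/1024$.*

*In (a), (c) and (d), $\max_i\pi_i$ can be arbitrarily small.*

**Proof:** Let $\beta=\tau/(\tau+1)$. At each step, the chain keeps its state with probability $\beta$, and otherwise draws a fresh one from a positive distribution $\mu(\theta)$. Then $\pi=\mu$ and $v=(g-\lambda)/(1-\beta)$. Assumption 1 holds because $\beta^\tau\le1/2$.

*The bias and memory of a rule.* After a fresh draw of $j$, a mark occurs before the next draw with probability
$$t_j=\frac{\kappa_j}{1-\beta+\beta\kappa_j}\le1.$$
Put $p=\sum_j\mu_jt_j$ and $\rho_j=\mu_jt_j/p$. Then $Q_{ij}=\beta t_i\delta_{ij}+(1-\beta t_i)\rho_j$. Since $\pi\nabla P=(1-\beta)\nabla\mu$, Eq. (1) becomes
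$$\sigma_\kappa=-\beta p\operatorname{Cov}_\rho(\psi,g).\tag{6}$$

The numbers $y_j=E[T\mid i_1=j]$ satisfy $y_j=1+(1-\kappa_j)(\beta y_j+(1-\beta)m(\kappa))$. Thus $y_j=(1-\beta t_j)/(1-\beta)+(1-t_j)m(\kappa)$, and averaging under $\mu$ gives
$$m(\kappa)=(\tau+1)/p-\tau.\tag{7}$$
In particular, $m(\kappa)\le m$ implies $p\ge\epsilon/2$.

*The parametrization.* Let $N\ge4/\epsilon$, so that $Np\ge2$. Choose $x_j\in\Re^K$ with $\|x_j\|\le1$, and let $\mu_j(\theta)$ be proportional to $\exp(\sqrt\tau\,x_j'\sin\theta)$, with the sine taken componentwise. At $\theta=0$, the distribution $\mu$ is uniform and $\psi_j=\sqrt\tau(x_j-E_\mu x)$.

Since $P_{ij}\ge(1-\beta)\mu_j$, the sum in Assumption 2 is at most $(1-\beta)E_\mu\|\psi\|^2\le1$. By (6),
$$\|\sigma_\kappa\|\ge\tfrac12\sqrt\tau\,p\,\|\operatorname{Cov}_\rho(x,g)\|.\tag{8}$$

*Part (a).* Take $x_j=g_j=j/N$. For a constant rule $\rho$ is uniform, and the covariance is $(1-N^{-2})/12\ge1/16$.

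*Part (b).* Take $N=K=\lceil4/\epsilon\rceil\le5/\epsilon$, let $x_j$ be the $j$th unit vector, and let $g_j=j/N$. Put $\ell=\sum_j j\rho_j$. The $j$th coordinate of $p\operatorname{Cov}_\rho(x,g)$ is $t_j(j-\ell)/N^2$.

Omit an index nearest to $\ell$. Over the remaining indices, $\sum t_j\ge Np-1\ge1$ and $\sum(j-\ell)^{-2}\le2\sum_{k\ge1}(k-\frac12)^{-2}<16$. The Cauchy–Schwarz inequality gives $\sum t_j^2(j-\ell)^2\ge1/16$. Hence $\|\sigma_\kappa\|\ge\sqrt\tau/(8N^2)$.

*Parts (c) and (d).* Take $x_j=j/N$. Let $X$ have distribution $\rho$, and let $U$ be independent and uniform on $[-\frac12,\frac12]$. The density of $X+U$ is at most $1/(Np)$, so its mean distance from any point is at least $Np/4$. Since $E|U|=1/4\le Np/8$,
$$E_\rho|x-E_\rho x|\ge p/8\ge\epsilon/16.$$
For (c), let $g$ be the indicator of $\{x>E_\rho x\}$, which makes the covariance at least $\epsilon/32$. For (d), let $g=x$, which makes it at least $\epsilon^2/256$. Both claims follow from (8). □

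## 7 Keeping the Set Fixed

The algorithms of [MT03] use the same set at every $\theta$. No general bias bound of the above kind can hold uniformly in $\theta$ for such a set.

**Example 2** Take the resampling chain of Section 6 with $\tau=1$, three states, $g=(1,0,0)$, and
$$\mu(\theta)=\Big(\frac{(1-\eta)e^\theta}{1+e^\theta},\ \frac{1-\eta}{1+e^\theta},\ \eta\Big),$$
where $\eta>0$ is small. By (7), a set that omits state 1 or state 2 has $\sup_\theta m(A)\ge2/\eta-1$. By (6), a set containing both has bias $-(1-\eta)/8$ at $\theta=0$. A discount factor, on the other hand, has bias $O(1/m)$ at every $\theta$.

Near a nondegenerate maximum, a fixed set does retain the quadratic rate.

**Proposition 7** *Suppose that, for $\|\theta-\theta^*\|\le r$, Assumptions 1 and 2 hold with the same $\tau$, the matrix $P$ is twice continuously differentiable, the quantities $\|L_{ij}\|$, $\|\nabla g_i\|$ and $\sum_j\|\nabla^2P_{ij}\|$ are at most $b$, and*
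$$(\theta-\theta^*)'\nabla\lambda(\theta)\le-a\|\theta-\theta^*\|^2$$
*for some $a>0$. There are constants $\Gamma$ and $n_0$, depending only on $a,b,r,\tau$, with the following property. For $n\ge n_0$, let $A$ be the set constructed in Proposition 4(a) at $\theta^*$. Then the ball $\|\theta-\theta^*\|\le\Gamma/n^2$ is forward invariant under $\dot\theta=\nabla\lambda(\theta)+\sigma_A(\theta)$, and it contains an equilibrium.*

**Proof:** Let $\theta=\theta^*+\delta e$, with $\|e\|=1$ and $\delta=\Gamma/n^2$. Write $\partial$ for the derivative in direction $e$. Implied constants depend only on $b$ and $\tau$.

The row vector $d=\pi(\partial P)Q$ is supported on $A$ and sums to zero, so $|e'\sigma_A|\le\|d\|_1\operatorname{osc}_Av$. At $\theta^*$ both factors are $O(1/n)$, by (4) and the construction of $A$. We bound their change along the segment to $\theta$.

We have $\partial\pi=\sum_k\pi(\partial P)P^k$ and $(I-P)\partial v=\partial g-\partial\lambda+(\partial P)v$. Assumption 1 then gives $\|\partial\pi\|_1=O(1)$ and $\operatorname{osc}\partial v=O(1)$.

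At $\theta^*$, Lemma 1(b) gives $P_i(T_A>36\tau n)\le1/2$. Along the segment, the distribution of the first $36\tau n$ transitions changes by $O(n\delta)$ in total variation. For large $n$ this is at most $1/4$, so $E_i[T_A]=O(n)$ throughout. With $Z$ as in Lemma 1, we have $\partial Q_{ij}=E_i[e'Z_{T_A}\mathbf 1\{i_{T_A}=j\}]$. Hence $\sum_j|\partial Q_{ij}|\le b\sqrt{E_i[T_A]}=O(\sqrt n)$.

It follows that $|e'\sigma_A(\theta)|\le C_1(1/n+\delta\sqrt n)(1/n+\delta)$, where $C_1$ depends only on $b$ and $\tau$. Take $\Gamma=5C_1/a$. For large $n$ the bound is at most $4C_1/n^2<a\delta$. The vector field therefore points strictly inward on the boundary of the ball, and Brouwer's theorem supplies a zero. □

## 8 Conclusions

We have determined the worst-case trade-off between bias and memory for truncation at a set of states. The best set has a bias of second order in $\tau/m$, where discounting has a bias of first order. Third order is attainable one coordinate at a time. The sets that are unbiased for all rewards are exactly the subsets of the level sets of $w$.

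Two exponents are located here only between two and three. One is that of a single rule shared by a fixed number $K\ge2$ of coordinates. The other is that of a nonrandomized set for $K=1$ and given rewards, without the condition on $\max_i\pi_i$.

## A Proof of Proposition 5

We represent state $i$ by the point $(v_i,w_i)$. We first prove a lemma about weighted points in the plane, and then relate it to the sign of the bias.

Consider a finite collection of points with positive weights. A *block* is a subcollection of weight at least one. Its *area* is that of the smallest axis-parallel rectangle containing it. Two blocks $B_1,B_2$ form a *rising pair* if the rectangle of $B_2$ lies to the right of that of $B_1$ with a gap $d_1>0$, lies above it with a gap $d_2>0$, and
$$d_1d_2\ge50\max\{\operatorname{area}B_1,\operatorname{area}B_2\}.$$
A *falling pair* is defined in the same way, with "below" in place of "above."

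**Lemma 3** *There is an absolute constant $C_0$ with the following property. Every collection $G$ of total weight $W\ge1$ contains either a block of area at most $C_0\operatorname{area}(G)/W^2$, or both a rising pair and a falling pair.*

**Proof:** We may assume that every block has positive area. Let $F(x)=x+x^{9/10}$, so that $x\le F(x)\le2x$ for $x\ge1$. Choose a block $B$ that minimizes $\sqrt{\operatorname{area}B}/F(\operatorname{weight}B)$, and let $x$ be its weight. Comparison with $G$ gives
$$\operatorname{area}B\le4x^2\operatorname{area}(G)/W^2.$$
It therefore suffices to find both pairs when $x$ exceeds a suitable absolute constant.

Rescale the axes so that the rectangle of $B$ is the unit square. This affects neither the choice of $B$ nor the definition of the pairs. Every block $B'\subset B$ then satisfies
$$F(\operatorname{weight}B')\le F(x)\sqrt{\operatorname{area}B'}.\tag{9}$$

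Draw a vertical and a horizontal line through weighted medians of the two coordinates in $B$. Delete the points within distance $x^{-1/3}$ of either line. By (9), each deleted strip has weight at most $\max\{1,2x\sqrt{2x^{-1/3}}\}\le3x^{5/6}$. The remaining points lie in four quadrants, and any two adjacent quadrants have total weight at least $x/2-6x^{5/6}$.

We claim that each quadrant has weight at least $x^{5/6}$. Otherwise, the two neighbors of a lighter quadrant each have weight at least $x/2-7x^{5/6}$. These neighbors are diagonally opposite, so their widths sum to at most one, and so do their heights. By the Cauchy–Schwarz inequality, the square roots of their areas sum to at most one. Adding (9) for the two gives
$$2F(x/2-7x^{5/6})\le F(x).$$
The left-hand side is $x+(2^{1/10}+o(1))x^{9/10}$, so this fails for large $x$. The claim follows.

Now cut the square into $\lfloor x^{5/6}\rfloor$ vertical strips of equal width. Each quadrant has weight at least one in some strip, and so contains a block of area at most $2x^{-5/6}$. Blocks in opposite quadrants have $d_1d_2\ge4x^{-2/3}$, which exceeds $100x^{-5/6}$ for large $x$. The two diagonals give the two pairs. □

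We apply the lemma to the set $G$ of Section 5.2, giving state $i$ the weight $n\pi_i$. Then $W\ge n/2\ge1$ and $\operatorname{area}G\le24\tau^{3/2}$. Every block has probability at least $1/n$. By Lemma 1(b) and Lemma 2 with $M=\tau n$, it contains a set $A$ with
$$m(A)\le5\tau n,\qquad s(A)\le1/(\tau n).\tag{10}$$

**Lemma 4** *Let $B_1,B_2$ be a rising pair, and let $A_1\subset B_1$ and $A_2\subset B_2$ satisfy (10). Then $A=A_1\cup A_2$ has $\sigma_A<0$. For a falling pair, $\sigma_A>0$.*

**Proof:** Let $Q$ and $q$ refer to $A$. Call $(i,j)$ a *crossing* if one state is in $A_1$ and the other is in $A_2$. Since the marginals of $q$ agree, the crossings in each direction have the same total rate $\phi$.

We first bound $\phi$ from below. For $i\in A$, let $h_i$ be the mean time to reach whichever of $A_1,A_2$ does not contain $i$. Then $h_i=E_i[T_A]+\sum_jQ_{ij}h_j$, where the sum is over the part that contains $i$. Multiply by $\pi_i$ and sum over $A$. Kac's formula and the equality of the marginals give
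$$\sum_{\text{crossings}}q_{ij}h_j=1.$$
Lemma 1(b) gives $h_j\le12\tau n$, so $\phi\ge1/(24\tau n)$.

Let $\bar w_i=\max_{B_1}w$ on $A_1$ and $\bar w_i=\min_{B_2}w$ on $A_2$. These two values differ by $d_2$. By Proposition 2,
$$-\sigma_A=\sum_{i,j}q_{ij}(\bar w_j-\bar w_i)v_j+\sum_{i,j}q_{ij}(w_i-\bar w_i)(v_i-v_j).$$

Only crossings contribute to the first sum, which is at least $\phi d_1d_2$. In the second sum every crossing contributes a nonnegative term, because its two factors have the same sign.

For $i,j\in A_r$, the probability $Q_{ij}$ is at most the corresponding probability for the set $A_r$ alone. The terms within $A_r$ therefore total at least $-s(A_r)\operatorname{area}B_r$. Altogether,
$$-\sigma_A\ge\frac{d_1d_2}{\tau n}\Big(\frac1{24}-\frac2{50}\Big)>0.$$
For a falling pair, apply the same argument to $-w$. □

**Proof of Proposition 5:** Suppose that the first alternative of Lemma 3 holds. Some block then has area at most $96C_0\tau^{3/2}/n^2$. By (5), a subset of it that satisfies (10) has $|\sigma_A|\le96C_0\sqrt\tau/n^3$, as required.

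Otherwise, Lemma 4 gives sets $A^-$ and $A^+$ with biases of opposite signs. Enlarging a set cannot increase its memory, so both have memory at most $5\tau n$. Pass from $A^-$ to $A^-\cup A^+$ by adding one state at a time, and then to $A^+$ by deleting one state at a time. Every set on the way contains $A^-$ or $A^+$, and so obeys the same memory bound.

For two consecutive sets, say $A$ and $A'=A\cup\{i\}$, we have $\sigma_A\sigma_{A'}\le0$. The matrix $Q=(I-P(I-D))^{-1}PD$ depends continuously on the rule. Hence some rule $\mathbf 1_A+t\mathbf 1_{\{i\}}$ with $t\in[0,1]$ has zero bias, and its memory is at most $m(A)$. This proves the first assertion.

For the second, let $Q'$ refer to $A'$. The strong Markov property at $T_{A'}$ and Eq. (1) give
$$\sigma_{A'}-\sigma_A=(\pi(\nabla P)Q')_i\,\big(E_i[v_{i_{T_A}}]-v_i\big).$$
By (4), the first factor equals $\pi_iw_i-\sum_{j\in A'}\pi_jw_jQ'_{ji}$. Since $\sum_{j\in A'}\pi_jQ'_{ji}=\pi_i$, the Cauchy–Schwarz inequality and Lemma 1(c) bound each of these two terms by $4\sqrt{\tau\pi_i}$ in absolute value. The second factor is at most $2\tau$ in absolute value.

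The two biases therefore differ by at most $16\tau^{3/2}\sqrt{\pi_i}$. As zero lies between them, one has absolute value at most $8\tau^{3/2}\sqrt{\pi_i}$. Under the condition $\max_i\pi_i\le\tau^{-2}n^{-6}$, this is at most $8\sqrt\tau/n^3$. □
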